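# Singular Values Do Not Determine the Approximation Rate of Linear Temporal Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far forward (Jackson-type) and inverse (Bernstein-type) theorems for linear temporal convolutional networks can be made to match when their complexity measure is built from spectra. We construct two targets with identical HOSVD spectra and identical singular values at every layer, one approximable arbitrarily fast and the other only arbitrarily slowly. The inverse theorem of Jiang and Li therefore fails, and no other function of these spectra repairs it. Under polynomial or logarithmic memory decay, we determine the exact order of the unavoidable loss. We also show that a two-channel target can be arbitrarily close, in the singular values of every matricization, to a target that is nearly orthogonal to all networks of a prescribed width.

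**Keywords:** Approximation · Temporal convolutional networks · Tensor trains · Lower bounds

## 1 Introduction

Dilated convolutional networks (CNNs) reach a long receptive field with few parameters, and a basic question is which sequential relationships they approximate efficiently. In the linear setting, Jiang, Li and Li [2] reshaped the target filter into a tensor and bounded the error through its higher-order singular value decomposition (HOSVD). Jiang and Li [1] refined this into a forward estimate whose width term does not depend on the depth, and stated a converse. Their conclusion is that efficient approximation is equivalent to decay of the spectrum and of the memory.

The converse fails, as a three-tap example in Section 3 shows. The natural repair is a better spectrum. Tensor-train theory supplies one, but its upper and lower bounds differ by a factor equal to the depth [4]. We show that this gap cannot be closed by using the singular values more cleverly. Our contributions are the following.

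**1.** We construct isospectral targets with arbitrarily different approximation rates. For polynomial rates with polynomial or logarithmic memory decay, we find the largest possible discrepancy up to constants. With polynomial memory, a spectral characterization exists only when memory alone already decides the rate.

**2.** We show that the singular values of all matricizations together are no stable substitute. The linear dependence on depth in the tensor-train estimate remains necessary, up to logarithms.

Section 4 discusses earlier work. Complete proofs are in the appendix.

## 2 Mathematical formulation of the approximation problem

**Sequence to sequence modeling.** Scalar inputs suffice for our examples. A continuous, linear, causal and time-homogeneous target has the form
$$H_t(x)=\sum_{s\ge0}\rho(s)x(t-s),\qquad \rho\in\ell^2(\mathbb N),$$
and we identify it with $\rho$. The squared operator distance between two targets is $\|\rho-\hat\rho\|_2^2$. This is also the mean squared error for independent standard Gaussian inputs.

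**Dilated convolution architecture.** Fix a filter length $l\ge2$. Write $s=\sum_j a_jl^j$ in base $l$, and call $a_j$ the digit at *position* $j$. A linear CNN with $K$ layers, $M$ channels and dilations $1,l,\dots,l^{K-1}$ has the filter
$$\hat\rho(s)=W_{K-1}(a_{K-1})\cdots W_1(a_1)W_0(a_0)\quad(s<l^K),\qquad \hat\rho(s)=0\quad(s\ge l^K).$$
The inner factors are $M\times M$ matrices, the rightmost factor is a column and the leftmost is a row. We say that $\hat\rho$ has *width* $M$. Define
$$E_{M,K}(\rho)=\inf_{\hat\rho}\|\rho-\hat\rho\|_2^2,\qquad E_M(\rho)=\inf_KE_{M,K}(\rho),\qquad \operatorname{tail}_K(\rho)=\sum_{s\ge l^K}\rho(s)^2 .$$

A *rate* is a positive non-increasing function tending to zero. For rates $g,f$, let
$$\mathcal A(g,f)=\{\rho:\ E_{M,K}(\rho)\le g(M)+f(l^K)\text{ for all }M,K\ge1\}.$$
Up to scaling, this is the class that [1] sets out to characterize.

## 3 Approximation results

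**Tensor structure.** Let $T_K\rho$ be the restriction of $\rho$ to $[0,l^K)$, viewed as an order-$K$ tensor indexed by digits. *Cut* $k$ separates the positions below $k$ from the others. Its unfolding is
$$A_k(\rho)=[\rho(a+l^kb)]_{0\le a<l^k,\ b\ge0}.$$
For a matrix $A$, let $\tau_M(A)$ be the sum of its squared singular values after the $M$ largest.

CNN filters are tensor trains. The next statement is therefore [4, Theorems 2.1 and 2.2], combined with the Eckart–Young theorem.

**Proposition 1.** *A filter supported in $[0,l^K)$ is realized with $K$ layers and $M$ channels if and only if all its unfoldings have rank at most $M$. For every target,*
$$\max_{k<K}\tau_M(A_k(T_K\rho))\ \le\ E_M(\rho)\ \le\ \sum_{k=1}^{K-1}\tau_M(A_k(T_K\rho))+\operatorname{tail}_K(\rho).\tag{1}$$

Truncation to $[0,l^K)$ does not increase these ranks, so
$$\max(E_M,\operatorname{tail}_K)\le E_{M,K}\le E_M+\operatorname{tail}_K.$$
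Hence $\rho\in\mathcal A(g,f)$ exactly when $E_M(\rho)\le g(M)$ and $\operatorname{tail}_K(\rho)\le f(l^K)$ for all $M,K$.

### 3.1 Limits of Jackson-type and Bernstein-type results

**Complexity measures.** For a set $S$ of positions, let $\sigma_S(T)$ list the singular values of the matricization $T_S$, whose rows are indexed by the digits in $S$. The HOSVD core [3] is $T$ expressed in the left singular bases of the matrices $T_{\{j\}}$. Let $\sigma_*(T)$ list the moduli of its entries. All lists are non-increasing and padded with zeros. In our constructions the nonzero singular values of each $T_{\{j\}}$ are simple, so $\sigma_*$ is unambiguous.

The measure $C_1^{(g)}(\rho)$ of [1] is the least $c$ such that
$$\sum_{i>M}\sigma_*(T_K\rho)_i^2\le c\,g(M)\quad\text{for all }M,K.$$
The forward theorem there gives $E_M\le C_1^{(g)}g(M)$. The inverse theorem asserts that $E_{M,K}\le Ag(M)+Bf(l^K)$ for all $M,K$ implies $C_1^{(g)}\le A$.

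Consider $\rho=\mathbf 1_{\{1,l,l^2\}}$. It has width 2, and $\sigma_*(T_3\rho)=(1,1,1,0,\dots)$. Take $g(1)=1$, $g(2)=1/4$, and $f=1$ on $[0,l^2]$. The hypothesis holds with $A=B=3$, yet $C_1^{(g)}\ge4$. The argument in [1] equates the network error with the HOSVD truncation error, which is only an upper bound for it.

To see whether any repair is possible, we allow a much larger family of measures.

**Definition 1.** Two targets are *isospectral*, written $\rho\sim\rho'$, if for every $K$ the tensors $T_K\rho$ and $T_K\rho'$ have the same lists $\sigma_*$, $\sigma_{\{j\}}$ and $\sigma_{\{0,\dots,k-1\}}$, for all $j$ and $k$. A complexity measure is *spectral* if it takes equal values on isospectral targets.

Examples are $C_1^{(g)}$, the measure of [2], the numbers $\operatorname{tail}_K$, and both bounds in (1). No continuity or computability is required.

Suppose that an inverse theorem deduces a spectral property from $\rho\in\mathcal A(g,f)$, and a forward theorem turns that property back into a rate. The resulting rate cannot be better than
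$$\mathcal E(M)=\sup\{E_M(\rho'):\ \rho'\sim\rho\text{ for some }\rho\in\mathcal A(g,f)\}.$$
Matching theorems therefore require $\mathcal E(M)=O(g(M))$.

**Theorem 1 (Isospectral targets).** *Fix $l\ge2$.*

*(a) For any rates $g$ and $G$ there are $c>0$ and targets $\rho\sim\rho'$ such that*
$$E_M(\rho)\le g(M)\quad\text{and}\quad E_M(\rho')\ge c\,G(M)\qquad\text{for all }M\ge1 .$$

*(b) Let $\alpha,\beta>0$ and $g(M)=M^{-\alpha}$. For $M\ge2$, with constants depending only on $l,\alpha,\beta$,*
$$\mathcal E(M)\asymp\begin{cases}M^{-2\beta}, & f(s)=s^{-\beta},\ \alpha\le2\beta,\\ M^{-\alpha}\log M, & f(s)=s^{-\beta},\ \alpha>2\beta,\\ M^{-\alpha\beta/(1+\beta)}, & f(s)=(\log_ls)^{-\beta}.\end{cases}$$
*In each of the last two cases, a single pair attains the lower bound for infinitely many $M$.*

*Sketch of proof.* We build targets from orthogonal components whose log-ranks along the cuts follow prescribed lattice paths. The spectra record the multiset of heights at each cut, but not which component has which height. In $\rho'$, many components each reach a large height once. In $\rho$, the paths are sorted pointwise, so a few components carry all the large heights and can be discarded cheaply. The upper bounds follow from (1). See Appendix A.1.

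**Corollary 1.** *There is a spectral measure that is finite exactly on the targets with $E_{M,K}=O(M^{-\alpha}+l^{-\beta K})$ if and only if $\alpha\le2\beta$. In that range, the memory measure $\sup_Kl^{\beta K}\operatorname{tail}_K$ already has this property.*

Theorem 1 also rules out the qualitative form of the inverse theorem in [1]. If the rate $g$ implied $C_1^{(g)}(\rho)<\infty$, the forward theorem would give $\rho'$ the same rate.

One could still hope to use the exponentially many remaining matricizations. Define
$$\mathsf d(\rho,\rho')=\sup_K\ \max_{S}\ \|\sigma_S(T_K\rho)-\sigma_S(T_K\rho')\|_2,$$
where $S$ ranges over **all** subsets of $\{0,\dots,K-1\}$ and the symbol $*$. If both targets are supported in $[0,l^K)$ and $\rho$ has width $M$, then (1) gives
$$E_M(\rho')\le(K-1)\,\mathsf d(\rho,\rho')^2.\tag{2}$$
This estimate uses only $K-1$ matricizations. It is nevertheless almost optimal, even if the network approximating $\rho'$ may have any fixed larger width.

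**Theorem 2 (All matricizations).** *Fix $l\ge2$ and $R\ge1$.*

*(a) There is $c=c(R)>0$ with the following property. For every large $K$ there are unit-norm targets $\rho,\rho'$ supported in $[0,l^K)$ such that $\rho$ has width 4 and*
$$E_R(\rho')>\frac{cK}{(\log K)^5}\,\mathsf d(\rho,\rho')^2 .$$

*(b) For every $\varepsilon\in(0,1)$ there are finitely supported unit-norm targets $\rho,\rho'$ such that $\rho$ has width 2,*
$$\mathsf d(\rho,\rho')\le\varepsilon\qquad\text{and}\qquad E_R(\rho')\ge1-\varepsilon .$$

*Sketch of proof.* Take a tensor power of a narrow block, and add a small high-rank perturbation to each block. The approximation errors accumulate. A matricization that splits few blocks sees few perturbations. One that splits many blocks has a finely spaced spectrum with large multiplicities, which absorbs the new singular values at little cost. A parity symmetry removes all first-order effects. See Appendix A.2.

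Width 2 is the smallest possible in (b). For width 1, the product test of Harrow and Montanaro [8] gives (2), for unit-norm targets, with an absolute constant in place of $K-1$ (Appendix A.3).

## 4 Related works

The upper bound in (1) is standard for tensor trains [4] and matrix product states [5]. At fixed order, such bounds describe approximation classes through singular values [6]. Here the order is unbounded, as it is for the tensorized function spaces of Ali and Nouy [12].

The closest negative results are the following two. Schuch, Wolf, Verstraete and Cirac [7] showed that several conditions on entanglement entropies do not decide approximability. Soleimanifar and Wright [9] used tensor powers of a slightly perturbed state to show that testing bond dimension two or more needs a number of copies growing with the length. We borrow that device and their multiplicative overlap bound. Those results concern particular functions of the spectrum, or a limited number of copies. Theorem 1 covers every function of the spectra in Definition 1, and Theorem 2 controls all matricizations at once.

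The absorption argument in Lemma 2 is a form of the entanglement embezzlement of van Dam and Hayden [10]. Encoding rank profiles by non-crossing pairings is standard for valence-bond states.

Cedillo Vayson de Pradenne and Cotler [11] recently showed that a sweep with singular value shrinkage attains squared error within a factor $1+\epsilon$ of the best width-$M$ error. It uses width $O(M/\epsilon)$, independently of the order. That sweep uses singular values of successively modified tensors. Theorem 1 shows that no comparable error estimate can be read from the spectra of the target in Definition 1.

## 5 Conclusion

Decay of the spectrum and memory is sufficient for efficient approximation by linear temporal CNNs, but in general no spectral condition is both necessary and sufficient. For polynomial rates, the best spectral pair of forward and inverse theorems loses exactly a logarithm under polynomial memory with $\alpha>2\beta$, and a power under logarithmic memory. Using all matricizations improves the stability estimate (2) by at most logarithmic factors. We leave open whether the targets in Theorem 1 can be made exactly isospectral for all matricizations.

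## A Appendix

### A.1 Isospectral targets

We first give a condition under which an unfolding splits into a direct sum.

**Lemma 1.** *Let $\psi=c\mathbf 1_{\{0\}}+\sum_b\psi_b\in\ell^2$. Suppose that every point in the support of $\psi_b$ has its lowest nonzero digit at position $x_b$ and its highest at position $y_b>x_b$. Suppose also that the $x_b$ are distinct and the $y_b$ are distinct.*

*Then, up to permutations and zero rows and columns, $A_k(\psi)$ is the direct sum of the matrices $A_k(\psi_b)$ with $x_b<k\le y_b$ and one matrix of rank at most 2. The singular values of the latter depend only on $k$, $c$ and the numbers $x_b,y_b,\|\psi_b\|$.*

*Proof.* If $x_b<k$, the rows used by $\psi_b$ are identified by their lowest nonzero digit, so no other term uses them. If $y_b\ge k$, the same holds for its columns, by their highest nonzero digit. This splits off the stated summands.

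The terms with $x_b\ge k$ lie in row 0, and those with $y_b<k$ lie in column 0. Let $c_+$ and $c_-$ be the norms of these two sums. Together with $c\mathbf 1_{\{0\}}$, they have the singular values of $\begin{pmatrix}c&c_+\\c_-&0\end{pmatrix}$. ∎

**Branches.** Fix $h\ge1$ and probabilities $\pi_0>\dots>\pi_{l-1}>0$, close enough to uniform that $\pi_0^h\le2l^{-h}$.

Let $2\le u<v$ be even. Let $\omega:\{u,\dots,v\}\to\mathbb N$ be a path with steps $\pm1$ and $\omega(u)=\omega(v)=0$. Associate position $j\in[u,v)$ with the step from $\omega(j)$ to $\omega(j+1)$, and match up-steps with down-steps like parentheses. Cut $k\in[u,v]$ then separates exactly $\omega(k)$ matched pairs.

The *branch* of $\omega$ is the unit vector given by the following tensor product:

- each matched pair of positions carries $\sum_a\sqrt{\pi_a}\,e_a\otimes e_a$;
- positions $u-1$ and $v$ carry $e_1$;
- all other positions carry $e_0$.

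At cut $k\in[u,v]$, its nonzero squared singular values are the entries of $\pi^{\otimes\omega(k)}$. The multiset of its entries does not depend on $\omega$. Neither does the distribution of any single digit under the squared entries.

**Gadgets.** Choose $n\ge1$ and a spacing $\Delta\in\{2,2h+2\}$. Take $n$ *short* intervals $[u_i,v_i]$, where $u_i=u_1+(i-1)\Delta$ and $v_i=u_i+2h$. Any cut lies in at most
$$r=\min(n,\lfloor2h/\Delta\rfloor+1)$$
of them. Take also $r$ *long* intervals $[u_1-2j,\,v_n+2j]$, $1\le j\le r$.

Let $z(k)=k\bmod2$. Put $\omega_i(k)=\min(k-u_i,v_i-k)$ on $[u_i,v_i]$, and $\omega_i=z$ elsewhere. Let $\omega_j^*(k)$ be the $j$-th largest of $\omega_1(k),\dots,\omega_n(k)$.

The function $\omega_j^*$ is 1-Lipschitz and has the parity of $k$, so its steps are $\pm1$. It equals $z$ outside $[u_1,v_n]$, and everywhere if $j>r$. Among any $j$ short intervals, one has its centre at distance at least $j-1$ from $k$. Hence
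$$\omega_j^*\le\max(h-j+1,1).\tag{3}$$

Define two sums of $n+r$ branches, with the following paths.

| | short interval $i$ | long interval $j$ |
|---|---|---|
| $\Gamma$ | $z$ | $\omega_j^*$ |
| $\Gamma'$ | $\omega_i$ | $z$ |

In both sums, change the digits at positions $o=u_1-2r-2$ and $v_n+2r+1$ from 0 to 1. This only relabels rows and columns of unfoldings. We call the results *gadgets* with *offset* $o$, which may be any even non-negative integer. A gadget occupies $2h+(n-1)\Delta+4r+4$ consecutive positions. For $\Delta=2$ this is at most $2h+6n+2$.

Place finitely or countably many gadget pairs on consecutive disjoint ranges of positions, starting at 0. Each pair has its own parameters and a weight $w_m>0$. Put
$$\rho=c\mathbf 1_{\{0\}}+\sum_m\sqrt{w_m}\,\Gamma_m,\qquad \rho'=c\mathbf 1_{\{0\}}+\sum_m\sqrt{w_m}\,\Gamma'_m,$$
where $c^2=2\sum_mw_m(n_m+r_m)$ is assumed finite.

**Proposition 2.** *These targets are isospectral. Moreover,*
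$$E_M(\rho')\ge\frac12\sum_{m:\ l^{h_m}\ge4M}n_mw_m,\qquad E_M(\rho)\le\sum_mw_m\,\chi_m(M),\tag{4}$$
*where, for each gadget, the number $\chi(M)$ satisfies*

1. *$\chi(M)\le2n$ for all $M$;*
2. *$\chi(M)\le r$ if $M\ge4+rl$;*
3. *$\chi(M)\le t$ if $t\in\mathbb N$ and $M\ge4+2rl+2l^{h-t}$.*

*Proof.* A truncation $T_K$ keeps or removes each gadget entirely, because its top digit is 1. For isospectrality it therefore suffices to consider finite sums.

*Unfoldings.* A given cut lies in the same intervals for $\Gamma$ and $\Gamma'$. The heights exceeding $z(k)$ form the same multiset in both, and all other heights equal $z(k)$. By Lemma 1, $A_k(\Gamma)$ and $A_k(\Gamma')$ have the same singular values. Applying Lemma 1 again, with the gadgets as terms, gives the same conclusion for $\rho$ and $\rho'$.

*HOSVD.* Any two points in the support of $\rho$ differ in at least two digits. Within a branch this follows from the pairing, and otherwise from the digits 1 at both ends. The same holds for $\rho'$. Hence each matrix $T_{\{j\}}T_{\{j\}}^\top$ is diagonal.

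Its diagonal is the same for both targets, and has the form
$$\mu\pi_a+\mu_1\mathbf 1[a=1]+\mu_0\mathbf 1[a=0],\qquad \mu,\mu_1\ge0,\quad \mu_0\ge c^2>\mu+\mu_1 .$$
The nonzero diagonal entries are distinct, so the core is the tensor itself up to signs. The two tensors have the same multiset of entries. Thus $\rho\sim\rho'$.

*Lower bound.* Consider a short branch in $\rho'$ and its central cut $k=u_i+h$. Its rows and columns define a direct summand of $A_k(\rho')$ with squared singular values $w\,\pi^{\otimes h}$. The corresponding submatrix of a width-$M$ filter has rank at most $M$. The error on it is therefore at least
$$w(1-M\pi_0^h)\ge w/2\qquad\text{if }l^h\ge4M .$$
Every time index in this submatrix determines the gadget by its outermost nonzero digits, and the branch by the next ones. The submatrices of different branches thus cover disjoint sets of times, and their errors add.

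*Upper bound.* Delete the long branches with $j\le t$ from $\Gamma$. This costs at most $wt$. By Lemma 1 and (3), all unfoldings of the remainder have rank at most
$$2+rl+\sum_{t<j\le r}l^{\max(h-j+1,1)}\le2+2rl+2l^{h-t}.$$
For $t=r$ the left side is $2+rl$. Deleting the whole gadget costs $w(n+r)\le2nw$.

These choices can be made separately for each gadget. By Lemma 1, combining the remainders raises the rank by at most 2. If all gadgets are deleted, the rank is 1. Truncating at depth $K\to\infty$ proves the bound. ∎

**Proof of Theorem 1(a).** For $m\ge1$ take $h_m=m+2$ and $\Delta_m=2h_m+2$, so that $r_m=1$. Set
$$a_m=G(m)-G(m+1)+2^{-m},\qquad M_m=4+2l+2l^{h_m}.$$
Choose $n_m$ so large that $w_m=a_m/n_m\le2^{-m}g(M_m)$. The targets lie in $\ell^2$ because $\sum a_m<\infty$.

For $M\ge l+4$, Proposition 2 gives
$$E_M(\rho)\le\sum_{m:\,M_m>M}w_m\le g(M).$$
Since $l^{h_m}\ge4m$, it also gives, for every $M$,
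$$E_M(\rho')\ge\tfrac12\sum_{m\ge M}a_m\ge\tfrac12G(M).$$
Multiplying both targets by a small constant handles $M<l+4$. ∎

**Proof of Theorem 1(b).** *Upper bounds.* Let $\rho'\sim\rho\in\mathcal A(g,f)$. The two targets have equal tails. Applying the left inequality in (1) to $\rho$ and the right one to $\rho'$ gives
$$E_M(\rho')\le(K-1)g(M)+f(l^K).$$
Take $K=\lceil(\alpha/\beta)\log_lM\rceil$ in the second case and $K=\lceil M^{\alpha/(1+\beta)}\rceil$ in the third.

In the first case take $K=2\lfloor\log_lM\rfloor+1$. Every unfolding of $T_K\rho'$ then has rank at most $M$, so
$$E_M(\rho')\le\operatorname{tail}_K(\rho')\le l^\beta M^{-2\beta}.\tag{5}$$

*Lower bounds.* Use $\Delta=2$, and choose $n$ and $w$ as functions of $h$.

| case | $n$ | $w$ |
|---|---|---|
| first | $1$ | $l^{-2\beta h}$ |
| second | $\lceil\kappa h\rceil$, where $\kappa=(\alpha/\beta-2)/8$ | $l^{-\alpha h}$ |
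| third | $\lceil l^{\alpha h/(1+\beta)}\rceil$ | $l^{-\alpha h}$ |

Use either a single gadget or, in the last two cases, an infinite sequence of them. For a sequence, let $h_m$ increase so fast that each offset is at most $n_m$ and $n_{m+1}w_{m+1}\le n_mw_m/2$. We claim that a fixed multiple of $\rho$, depending only on $l,\alpha,\beta$, lies in $\mathcal A(g,f)$.

For the width condition, put $M_*(h)=8+4(h+1)l$. If $M\ge M_*(h)$, then $4+2rl\le M/2$. Item 3 and $w\le l^{-\alpha h}$ give
$$M^\alpha w\,\chi(M)\le(M/l^h)^\alpha\max\{0,\lceil\log_l(4l^h/M)\rceil\}.$$
The sum of the right side over all $h$ is bounded uniformly in $M$. If $M<M_*(h)$, item 1 gives $M^\alpha w\chi(M)\le2nwM_*(h)^\alpha$. This is summable over $h$, because $nw$ decays exponentially. Thus $E_M(\rho)\le CM^{-\alpha}$.

For the memory condition, each gadget is supported below $l^{L}$, where $L=2h+7n+2$. In the three cases, respectively,
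$$L=2h+9,\qquad L\le(2+7\kappa)h+9,\qquad L\le Cn .$$
In each case $nw\le Cf(l^L)$. In the second this uses $\alpha=\beta(2+8\kappa)$, and in the third it uses $nw\le Cn^{-\beta}$. The masses decrease geometrically, so $\operatorname{tail}_K(\rho)\le4nw$ for the first gadget that $T_K$ removes. That gadget has $L>K$. Hence $\operatorname{tail}_K(\rho)\le Cf(l^K)$, which proves the claim.

Given $M$, use one gadget with the least $h$ such that $l^h\ge4M$. By (4), $\mathcal E(M)$ is at least a constant multiple of $nw$, which has the asserted order. The infinite sequence gives the same bound at every $M=\lfloor l^{h_m}/4\rfloor$ with $m$ large. ∎

**Proof of Corollary 1.** The stated rate always implies $\operatorname{tail}_K=O(l^{-\beta K})$. For $\alpha\le2\beta$, the converse follows from (5), which uses only the tail bound. For $\alpha>2\beta$, Theorem 1(b) gives an isospectral pair of which exactly one has the stated rate. ∎

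### A.2 All matricizations

A *list* is a finite multiset of non-negative numbers, to which zeros may be added freely. Define
$$D(P,Q)^2=\min\sum(\sqrt x-\sqrt y)^2,$$
where the minimum is over matchings of the entries $x$ of $P$ with the entries $y$ of $Q$. The sorted matching is optimal, so $D$ is a metric. On squared singular values it is the distance used in $\mathsf d$.

For probability lists, $D^2=2-2\max\sum\sqrt{xy}$. Taking product matchings gives
$$D(P_1\otimes P_2,\,Q_1\otimes Q_2)^2\le D(P_1,Q_1)^2+D(P_2,Q_2)^2.\tag{6}$$

**Lemma 2 (Absorption).** *Let $0<\delta\le1$ and $\lambda\ge0$. Suppose that $P$ contains values $x_0>\dots>x_r>0$ with $x_i\le e^\delta x_{i+1}$, and that each $x_i$ occurs at least $\lambda/x_i$ times. If $Q$ has sum at most $\lambda$ and entries in $[x_r/\delta,\,x_0]$, then*
$$D(P\cup Q,P)^2\le2\delta\lambda.$$

*Proof.* For $y\in Q$, let $i$ be the least index with $x_i\le y$. Match along the chain
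$$y\to x_i\to x_{i+1}\to\dots\to x_r\to0,$$
using a private copy of each value. At most $\lambda/x_j$ entries of $Q$ are at least $x_j$, so there are enough copies. Match all unused entries to themselves.

If $e^{-\delta}x\le x'\le x$, then $(\sqrt x-\sqrt{x'})^2\le\frac\delta2(x-x')$. The chain of $y$ therefore costs at most $\delta y/2+x_r\le2\delta y$. Sum over $y$. ∎

Let $p=(p_0,\dots,p_q)$ be a probability list with positive entries and $\gamma=|\log(p_1/p_0)|>0$. Its *mesh* $\delta_p(t)$ is the largest gap in the circle $\mathbb R/\gamma\mathbb Z$ between the points
$$\sum_{a\ge2}j_a\log(p_a/p_0),\qquad j_a\in\mathbb Z\cap[0,\sqrt t\,].$$
For a list with two entries, $\delta_p(t)=\gamma$.

A *$b$-perturbation* of $p$ is a family of probability lists $p^\eta$, for small $\eta>0$, of the following form. It has *old* entries $p_a(1+O(\eta))$ and a bounded number of *new* entries, whose sum is at most $b\eta$.

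**Lemma 3.** *Let $p^\eta$ be a $b$-perturbation of $p$. For every sufficiently large $B$ there is $C$ such that, for all large $n$, $\eta=n^{-B}$ and $t\le n$,*
$$D\big(p^{\otimes t},(p^\eta)^{\otimes t}\big)^2\le\eta\,\big(C\log^2n+4b\,t\,\delta_p(t)\big).$$

*Proof.* Assume $B\ge2$. By (6), the left side is at most $t(b\eta+O(\eta^2))$. This suffices if $t\le\log^2n$ or $\delta_p(t)>1$. Otherwise put
$$\delta=\max(\delta_p(t),1/n),\qquad s=\sqrt{t\log n},\qquad \mu=-\sum_ap_a\log p_a .$$
Then $\log n=o(s)$ and $s=o(t)$, uniformly in $t$.

*Step 1: simplifying the perturbed list.* We make four changes to $(p^\eta)^{\otimes t}$, each of squared $D$-cost $O(\eta)$.

1. Delete the entries with at least two new factors. Their sum is at most $(tb\eta)^2$.
2. Replace every old factor by the corresponding $p_a$. Each entry changes by a factor $1+O(n\eta)$, at a total cost of $O(n^2\eta^2)$. What remains is $P=p^{\otimes t}$ together with $t$ copies of the list of products $\epsilon y$, where $\epsilon$ is new and $y\in p^{\otimes(t-1)}$.
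3. Delete the products with $\epsilon<\eta/n$. Their sum is $O(t\eta/n)$.
4. Delete the products with $|\log y+(t-1)\mu|>c_1s$. By Hoeffding's inequality, their sum is at most $tb\eta/n$ for a suitable $c_1=c_1(p)$.

The result is $P\cup Q$, where $Q$ has sum at most $\lambda=tb\eta$. Every $x\in Q$ satisfies $|\log x+t\mu|\le c_1s+o(s)$.

*Step 2: finding the values for Lemma 2.* Round $tp$ to an integer vector with sum $t$. Add $j_1\in\mathbb Z$ to coordinate 1, add $j_a\in\mathbb Z\cap[0,\sqrt t\,]$ to each coordinate $a\ge2$, and subtract the total from coordinate 0. Call the result $\nu$, and let $x_\nu=\prod_ap_a^{\nu_a}$.

The numbers $\log x_\nu$ form a $\gamma$-periodic set with gaps at most $\delta$. Keep those with $|\log x_\nu+t\mu|\le(c_1+1)s$, and list the distinct values as $x_0>\dots>x_r$.

The corresponding vectors satisfy $|\nu_a-tp_a|\le c_2s$, with $c_2=c_2(p)$. They are therefore non-negative for large $n$, and $x_\nu$ is an entry of $P$. The standard bound for the probability of a type [13, Section 11.1] shows that its copies in $P$ sum to at least
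$$(t+1)^{-(q+1)}e^{-t\,\mathrm{KL}(\nu/t\,\|\,p)}\ \ge\ (t+1)^{-(q+1)}\exp\Big(-\sum_a\frac{(\nu_a-tp_a)^2}{tp_a}\Big)\ \ge\ n^{-c_3}.$$
Here $c_3$ depends only on $p$. If $B\ge c_3+2$, this is at least $\lambda$ for large $n$.

Finally, $\log(1/\delta)\le\log n=o(s)$, so all entries of $Q$ lie in $[x_r/\delta,x_0]$. Lemma 2 and the triangle inequality bound the squared distance by $4\delta tb\eta+O(\eta)$. Since $t\delta\le t\delta_p(t)+1$, the lemma follows. ∎

**The blocks.** From now on only the digits 0 and 1 are used, so the construction applies to every $l$. Choose $h$ with $2^h\ge2(R+4)$, put $m=2h+6$, and let
$$\Phi=2^{-h/2}\sum_{x\in\{0,1\}^h}e_{(x,0,0,0,x,1,1,1)}\in(\mathbb R^2)^{\otimes m}.$$
This vector is supported on strings with odd digit sum. Let $\Psi$ be a unit vector supported on strings with even digit sum, and set
$$\Psi^\eta=\sqrt{1-\eta}\,\Psi+\sqrt\eta\,\Phi .$$

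**Lemma 4.** *Suppose that the nonzero singular values of every $\Psi_S$ are simple. Then the squared entries of $\sigma_S(\Psi^\eta)$ form a 1-perturbation of the nonzero squared entries of $\sigma_S(\Psi)$. The same holds for $\sigma_*$, with some constant $b$ in place of 1.*

*Proof.* Put $\Psi(\theta)=\sqrt{1-\theta^2}\,\Psi+\theta\Phi$ and $Z=\operatorname{diag}(1,-1)$. Then $\Psi(-\theta)=Z^{\otimes m}\Psi(\theta)$, so these two tensors have the same singular values. A simple nonzero singular value is thus an even analytic function of $\theta$ near 0, and it changes by $O(\theta^2)$. The remaining squared singular values sum to at most $\theta^2$, by Eckart–Young.

By parity, $\Psi_{\{j\}}\Psi_{\{j\}}^\top$ is diagonal, and by hypothesis its two diagonal entries differ. For small $\theta$, the corresponding matrix of $\Psi(\theta)$ therefore has a unique orthogonal eigenvector matrix $U_j(\theta)$ near $I$, analytic in $\theta$. Uniqueness gives $U_j(-\theta)=ZU_j(\theta)Z$. The core at $-\theta$ is then $Z^{\otimes m}$ times the core at $\theta$. Each squared core entry is an even analytic function of $\theta$, and so changes by $O(\theta^2)$. ∎

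**Lemma 5.** *The vector $\Psi$ can be chosen with the following properties.*

1. *If $|S|\in\{1,m-1\}$, then $\Psi_S$ has two distinct nonzero singular values.*
2. *If $2\le|S|\le m-2$, then $\Psi_S$ has rank 4 and distinct nonzero singular values. Their squares form a list with mesh $O(t^{-1}\log^5t)$.*
3. *The nonzero squared entries of $\Psi$, suitably ordered, form a list with mesh $O(t^{-1}\log^5t)$.*

*Proof.* We first show that almost every positive quadruple satisfies the mesh bound. The mesh depends only on ratios, so normalization is irrelevant.

For $\xi\in[0,1)^2$, let $\mathcal D_J(\xi)$ be the discrepancy of the $J^2$ points $j\xi_1+j'\xi_2\bmod1$, where $0\le j,j'<J$. Put $F_J(x)=\sum_{0\le j<J}e^{2\pi ijx}$. The Erdős–Turán inequality [14, Chapter 2] gives
$$\mathcal D_J(\xi)\le\frac C{J^2}\Big(1+\sum_{k=1}^{J^2}\frac{|F_J(k\xi_1)F_J(k\xi_2)|}{k}\Big).$$
Since $\int_0^1|F_J|=O(\log J)$, the mean of $\mathcal D_J$ is $O(J^{-2}\log^3J)$. By Markov's inequality and the Borel–Cantelli lemma, almost every $\xi$ satisfies $\mathcal D_J=O(J^{-2}\log^5J)$ along the powers of two.

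The largest gap is at most the discrepancy. Take $\xi=\gamma^{-1}(\log(p_2/p_0),\log(p_3/p_0))\bmod 1$, and let $J$ be the largest power of two not exceeding $\sqrt t$. This proves the claim.

Now let $\tilde\Psi=\frac12(I+Z^{\otimes m})(\phi+\phi')$, where $\phi$ and $\phi'$ are rank-one tensors. This tensor is supported on even strings and depends polynomially on $4m$ parameters. It is a sum of four rank-one tensors, so all its matricizations have rank at most 4.

Fix $S$ with $2\le|S|\le m-2$. Select two positions in $S$ and two outside it, and put $e_0$ at all other positions. On the selected positions take
$$\phi=e_0\otimes(y_0,y_1)\otimes e_0\otimes(1,1),\qquad \phi'=e_1\otimes(y_2,y_3)\otimes e_1\otimes(1,1).$$
Up to zero rows and columns, $\tilde\Psi_S=\operatorname{diag}(y_0,y_1,y_2,y_3)$.

Consider the polynomial map from the parameters to the first four elementary symmetric functions of the eigenvalues of $\tilde\Psi_S\tilde\Psi_S^\top$. By this example, its image has interior points. By Sard's theorem its differential has rank 4 somewhere, and hence almost everywhere. Preimages of null sets are therefore null. The quadruples with a zero entry, a repeated entry or no mesh bound form a null set, and so do their elementary symmetric functions. Thus item 2 holds for almost all parameters.

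The same argument applies to the map onto the four entries of $\tilde\Psi$ that equal $y_0,\dots,y_3$ in the example. Further entries can only decrease the mesh, which gives item 3.

In the example, the first selected position has Gram matrix $\operatorname{diag}(y_0^2+y_1^2,\,y_2^2+y_3^2)$, and any position can be selected first. So item 1 fails only on the zero set of a nonzero polynomial.

Choose parameters outside these finitely many null sets, and normalize. ∎

**Proof of Theorem 2.** Let $\rho$ and $\rho'$ be the filters with tensors
$$\Psi^{\otimes N}\otimes e_1\qquad\text{and}\qquad(\Psi^\eta)^{\otimes N}\otimes e_1,$$
where $e_1$ is at the top position. Shorter truncations vanish, and longer ones only append factors $e_0$. So $\mathsf d$ is determined by the two tensor powers. In both parts, all matricizations of $\Psi$ will have rank at most 4.

*Approximation error.* At its middle cut, $\Phi$ has $2^h$ equal nonzero singular values. At that cut, therefore,
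$$\tau_R(\Psi^\eta)\ge\eta\,\tau_{R+4}(\Phi)\ge\eta/2 .$$

Let $X$ be a tensor on the $N$ blocks whose unfoldings have rank at most $R$. There is an orthogonal projection $\Pi$ of rank at most $R$, acting on the first half of the first block, that fixes $X$. Contracting the first block of $X$ with $\Psi^\eta$ is the same as contracting it with $\Pi\Psi^\eta$, and $\|\Pi\Psi^\eta\|^2\le1-\eta/2$. The contraction does not increase the ranks at later cuts. By induction,
$$\langle X,(\Psi^\eta)^{\otimes N}\rangle^2\le(1-\eta/2)^N\|X\|^2 .$$
Fixing the higher digits of a width-$R$ filter yields such a tensor $X$. Hence
$$E_R(\rho')\ge1-(1-\eta/2)^N.\tag{7}$$

*Spectral distance.* The squared singular values of a matricization of a tensor power form the product of the corresponding block lists. A set of positions meets each block in one of $2^m$ patterns. We group the blocks by pattern, apply Lemma 3 to each group, and add the bounds using (6). Blocks that are not split contribute the list $(1)$ to both targets.

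The HOSVD core of a tensor power is the tensor power of the block core, so Lemma 3 also applies to $\sigma_*$. The core of $\Psi$ is $\Psi$ itself, up to signs and relabeling. Only finitely many lists occur, so one exponent $B\ge2$ serves for all of them. Put $\eta=n^{-B}$.

*(a)* Take $\Psi$ from Lemma 5, so that $\rho$ has width 4. Let $N=n=\lfloor(K-1)/m\rfloor$.

For patterns of size 1 or $m-1$, the matrix $\Psi_S$ has full rank. There are then no new entries, and Lemma 3 applies with $b=0$. For the other split patterns and for the core, Lemma 5 gives $t\delta_p(t)=O(\log^5n)$ for all $t\le n$. Thus
$$\mathsf d(\rho,\rho')^2\le C\eta\log^5n .$$
By (7), $E_R(\rho')\ge n\eta/4>0$. Since $m$ and $\Psi$ depend only on $R$, this proves (a).

*(b)* Choose $\gamma>0$ with $5\gamma(2\log(1/\varepsilon)+1)\le\varepsilon^2$. Take
$$\Psi=\sqrt{p_0}\,e_0^{\otimes m}+\sqrt{p_1}\,e_1^{\otimes m},\qquad p_0+p_1=1,\quad p_0/p_1=e^\gamma .$$
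This vector is supported on even strings because $m$ is even, and $\rho$ has width 2.

Every split pattern, and also the core, has the list $(p_0,p_1)$, with mesh $\gamma$. Any two strings in the support of $\Psi^\eta$ differ in at least two digits. For small $\eta$ its core is therefore $\Psi^\eta$ itself, and $b=1$ is valid for the core as well. For $n$ blocks, with $n$ large, every squared spectral distance is at most
$$\eta\,(C\log^2n+4\gamma n)\le5\gamma n\eta .$$

Let $N$ be the least multiple of $n$ with $N\eta\ge2\log(1/\varepsilon)$. Since $n\eta\le1$, applying (6) to the $N/n$ groups of $n$ blocks gives
$$\mathsf d(\rho,\rho')^2\le5\gamma N\eta\le5\gamma\,(2\log(1/\varepsilon)+1)\le\varepsilon^2 .$$
By (7), $E_R(\rho')\ge1-e^{-N\eta/2}\ge1-\varepsilon$. ∎

### A.3 Width one

Let $T$ be a unit tensor of order $K$, and let $1-\zeta$ be its largest squared overlap with a complex unit rank-one tensor $\phi=\bigotimes_j\phi_j$. Harrow and Montanaro [8] prove that
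$$1-2^{-K}\sum_S\sum_i\sigma_S(T)_i^4\ge c\,\zeta$$
for an absolute constant $c>0$.

Let $\rho,\rho'$ be unit-norm targets supported in $[0,l^K)$, with $\rho$ of width 1. Put $T=T_K\rho'$ and $\mathsf d=\mathsf d(\rho,\rho')$. Then $\sigma_S(T)_1^2\ge1-\mathsf d^2$ for every $S$, so $\zeta\le2\mathsf d^2/c$.

It remains to pass to real vectors. Since $T$ is real, it has the same squared overlap with $\bar\phi$. The triangle inequality for angles gives $|\langle\phi,\bar\phi\rangle|\ge1-2\zeta$.

After a change of phase, $\phi_j=a_j+ib_j$ with real orthogonal vectors satisfying $|a_j|\ge|b_j|$. The real tensor $\bigotimes_ja_j/|a_j|$ has squared overlap with $\phi$ equal to
$$\prod_j|a_j|^2\ge\prod_j(|a_j|^2-|b_j|^2)=|\langle\phi,\bar\phi\rangle|\ge1-2\zeta .$$
Therefore $E_1(\rho')\le(\sqrt\zeta+\sqrt{2\zeta})^2\le12\,\mathsf d^2/c$, independently of $K$. ∎
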